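# The Rank of Long Paths: A Square-Root Law for Wide Residual Networks at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The input–output Jacobian of a residual network is a weighted sum of matrices $S_k$, where $S_k$ collects the gradient paths through exactly $k$ of the $L$ blocks. We ask how much rank $S_k$ has, for feedforward blocks at Gaussian initialization, with the width $d$ sent to infinity first. One path of order $k$ has effective rank of order $d/k$, and it has been suggested that $S_k$ shares this deficiency. We show that it keeps far more. For Post-Norm with $1\ll k\ll L$, and for Pre-Norm at fixed branch scale with $1\ll k\ll\log^2L$, its effective rank is asymptotic to $e^{3/2}d/\sqrt{\pi k}$. The constant is the same for every nonconstant Lipschitz activation and every fixed expansion ratio. We also find the limiting spectrum in these regimes and, for Post-Norm, the rank up to constants at every $k$ and $L$. At fixed branch scale and growing depth, the dominant order has unboundedly more effective rank than the whole Jacobian, so half of the collapse exponent arises only when the orders are added. The proof expresses spectral moments as counts of collisions between random paths and evaluates these counts with Hall–Littlewood polynomials.

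## 1 Introduction

A gradient crossing a residual network takes either the skip or the branch at each block. Sorting these choices by the number of branches taken gives

$$
J=(I+\beta J_L)\cdots(I+\beta J_1)=\sum_{k=0}^L\beta^kS_k,\qquad S_k=\sum_{\ell_1<\dots<\ell_k}J_{\ell_k}\cdots J_{\ell_1},
\tag{1}
$$

where $J_\ell$ is the branch Jacobian of block $\ell$ and $\beta$ is the branch scale.

Everett (2026) uses this decomposition to explain rank collapse at initialization. A stronger branch moves the gradient onto longer paths, and a long path is a product of many rank-reducing matrices. That paper measures the magnitude of each $S_k$. It does not measure the rank, but argues in its Appendix A.1 that $S_k$ is deficient in the way a product of $k$ branches is.

However, $S_k$ is a sum of $\binom Lk$ such products. If they were independent, a large enough sum would have rank proportional to $d$. They are built from only $L$ matrices, so they could instead all concentrate on the same $d/k$ directions. We show that the answer is the geometric mean of these two guesses.

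All our results concern two-matrix feedforward blocks at Gaussian initialization, with $d\to\infty$ before any other limit. Our contributions are as follows:

- We show that the rank of $S_k$ is governed by how often two random paths collide. For Post-Norm, the effective rank is of order $d\,(1+\sqrt{k(L-k)/L})/k$ for all $1\le k\le L$ (Section 3).
- We find the limiting spectrum and the sharp constant. The effective rank is asymptotic to $e^{3/2}d/\sqrt{\pi k}$ for Post-Norm with $1\ll k\ll L$, and for Pre-Norm with fixed $\beta$ and $1\ll k\ll\log^2L$. We also cover Post-Norm with $k/L\to q<1$ (Section 4).
- We show that, at fixed $\beta$ and $L\to\infty$, the effective rank of the dominant order exceeds that of $J$ by a factor asymptotic to $1.33\ldots$ times the standard deviation of the path order. For Post-Norm, changing the signs of the orders can raise the rank from order $d/L$ to at least order $d/\sqrt L$ (Section 5).

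## 2 Setup

Block $\ell$ has branch $f_\ell(x)=W^{\rm down}_\ell\,\sigma(W^{\rm up}_\ell x)$ with hidden width $m$. The weights are independent $\mathcal N(0,1/\text{fan-in})$, and $\sigma$ is Lipschitz and nonconstant. Another initialization scale can be absorbed into $\sigma$ and $\beta>0$. With $\mathrm{Norm}(h)=\sqrt d\,h/\|h\|$ and a fixed input satisfying $\|h_0\|^2=d$, the two placements are

$$
\text{Pre-Norm: } h_\ell=h_{\ell-1}+\beta f_\ell(\mathrm{Norm}(h_{\ell-1})),\qquad
\text{Post-Norm: } h_\ell=\mathrm{Norm}\big(h_{\ell-1}+\beta f_\ell(h_{\ell-1})\big).
$$

Let $J_\ell$ be the derivative of the branch output with respect to $h_{\ell-1}$, and define $J$ and $S_k$ by (1). For Pre-Norm, $J$ is the input–output Jacobian. For Post-Norm the two differ by a scalar factor and a perturbation of rank at most $L$, which affect none of our limits.

We let $d\to\infty$ with $L$ and $m/d$ fixed. The branch then enters through

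$$
\kappa=\mathbb E[\sigma(z)^2],\qquad p=\mathbb E[\sigma'(z)^2],\qquad v=1+\frac dm\,\frac{\mathbb E[\sigma'(z)^4]}{p^2},\qquad z\sim\mathcal N(0,1).
$$

For ReLU with $4\times$ expansion, $v=3/2$. Positive constants $c,C$ depend only on $\sigma$ and $m/d$.

**Rank measures.** For a matrix $A$ with singular values $s_i$, the effective rank $\operatorname{erank}(A)$ is the exponential of the entropy of $s_i/\sum_js_j$ (Roy and Vetterli, 2007). We use its normalized limit and that of the participation ratio:

$$
\operatorname{er}(A)=\lim_{d\to\infty}\frac{\operatorname{erank}(A)}d,\qquad
\operatorname{pr}(A)=\lim_{d\to\infty}\frac{(\sum_i s_i^2)^2}{d\sum_i s_i^4}.
$$

These limits exist in probability (Appendix A.1). Hölder's inequality and the monotonicity of Rényi entropies give

$$
\frac{(\sum s_i^2)^2}{\sum s_i^4}\le\frac{(\sum s_i)^2}{\sum s_i^2}\le\operatorname{erank}(A)\le\frac{(\sum\sqrt{s_i})^2}{\sum s_i}.
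\tag{2}
$$

We write $\hat S_k$ for $S_k$ rescaled to have mean squared singular value one.

**Path statistics.** The limiting branch-to-skip ratio $r_\ell$ satisfies

$$
r_\ell^2=p\beta^2\ \ \text{(Post-Norm)},\qquad r_\ell^2=\frac{p\beta^2}{1+\kappa\beta^2(\ell-1)}\ \ \text{(Pre-Norm)}.
$$

A path is a subset $X\subseteq\{1,\dots,L\}$, and it carries energy (normalized squared Frobenius norm) $\prod_{\ell\in X}r_\ell^2$. The energy-weighted mean order of $J$ is therefore $\bar k=\sum_\ell r_\ell^2/(1+r_\ell^2)$.

To study a given order $k$, we rescale the branch Jacobians until $k$ is the mean order. That is, we choose $\theta$ so that

$$
q_\ell=\frac{\theta r_\ell^2}{1+\theta r_\ell^2}\quad\text{satisfies}\quad\sum_\ell q_\ell=k,
$$

with $q_\ell=1$ when $k=L$. We then set

$$
\Delta^2=\sum_\ell q_\ell(1-q_\ell),\qquad V=\sum_\ell\big[2q_\ell(1-q_\ell)+vq_\ell^2\big].
\tag{3}
$$

Here $\Delta$ is the standard deviation of the path order after rescaling.

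## 3 Path Collisions and the Square-Root Law

Draw two independent paths $X,X'$ of order $k$, each with probability proportional to its energy. List the blocks of $X$ as $X_1<\dots<X_k$, and put $X_0=0$ and $X_{k+1}=L+1$. We say that the paths *collide at step* $j\in\{0,\dots,k\}$ if

$$
\max(X_j,X'_j)<\min(X_{j+1},X'_{j+1}).
$$

This is exactly the condition under which they can exchange their last $k-j$ blocks and remain valid paths. Let $N$ be the number of collisions, and let $I^0$ count the steps $1\le j\le k$ with $X_j=X'_j$.

**Theorem 1.** *In the setting of Section 2, let $1\le k\le L$.*

*(a) For both placements, $1/\operatorname{pr}(S_k)=\mathbb E[N+(v-1)I^0]$. If $k$ and $\beta$ are fixed and $L\to\infty$, then*

$$
\operatorname{pr}(S_k)\to4^{-k}\binom{2k}k .
$$

*(b) For Post-Norm, where $\Delta^2=k(L-k)/L$,*

$$
c\,\frac{1+\Delta}k\le\operatorname{pr}(S_k)\le\operatorname{er}(S_k)\le C\,\frac{1+\Delta}k .
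$$

The proof is in Appendix A. The square root comes from a random walk. As depth increases, the difference between the numbers of blocks that the two paths have visited moves up and down by one. The paths collide when this difference is zero, which happens about $\sqrt k$ times.

**For Post-Norm, the rank is of order $d/\sqrt k$ throughout $k\le L/2$. It falls to the single-path order $d/k$ only when $k$ or $L-k$ is bounded.** Table 1 shows that the gap already appears at small orders.

| $k$ | 1 | 2 | 4 | 8 | 16 | 64 |
|---|---|---|---|---|---|---|
| One path of order $k$: $1/(1+vk)$ | 0.400 | 0.250 | 0.143 | 0.077 | 0.040 | 0.010 |
| All paths of order $k$: $4^{-k}\binom{2k}k$ | 0.500 | 0.375 | 0.273 | 0.196 | 0.140 | 0.070 |
| Whole Jacobian with $\bar k=k$: $1/(1+2k)$ | 0.333 | 0.200 | 0.111 | 0.059 | 0.030 | 0.008 |

**Table 1: One order has more rank than one path or the whole Jacobian.** Values of $\operatorname{pr}$ for Post-Norm with $v=3/2$ as $L\to\infty$, computed from Theorem 1 and Lemma 2.

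## 4 Collision Trees and the Limiting Spectrum

The effective rank depends on the whole spectrum, so its sharp constant requires collisions among any number of paths. We let $k\to\infty$ in one of three regimes:

1. Post-Norm, with $k/L\to q\in[0,1)$.
2. Pre-Norm, with $\beta$ fixed and $k=o(\log^2L)$.
3. Pre-Norm, with $\beta^2L$ bounded and $k=o(L)$.

In the last two we set $q=0$. The second contains the orders that dominate a Pre-Norm network, since there $\bar k\sim(p/\kappa)\log L$.

**Theorem 2.** *In any of these three regimes, let $B=\sqrt{2\pi}\,V/\Delta$. For each fixed $a\ge0$, the infinite-width fraction of squared singular values of $\hat S_k$ that exceed $Be^{-a}$ is*

$$
\frac1B\left(\frac{4a^{3/2}}{3\sqrt\pi}+o(1)\right).
\tag{4}
$$

*Moreover,*

$$
\operatorname{er}(S_k)\sim\frac{2e^{3/2}}{\sqrt\pi}\,\frac\Delta V\sim\frac{e^{3/2}}{\sqrt{\pi k}}\cdot\frac{\sqrt{1-q}}{1-q+vq/2}.
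\tag{5}
$$

**When $q=0$, the effective rank is asymptotic to $e^{3/2}d/\sqrt{\pi k}$, whatever the activation and the expansion ratio.** Inverting (4) gives the singular values themselves. For $q=0$ and $i$ of order $d/\sqrt k$,

$$
s_i(\hat S_k)^2\sim\sqrt{8\pi k}\,\exp\left[-\left(\frac{3\pi}{\sqrt2}\,\frac{i\sqrt k}d\right)^{2/3}\right].
$$

The proof, in Appendix B, has three steps. First, to leading order, the $n$th moment of $\hat S_k^\top\hat S_k$ counts spanning trees on $n$ random paths, with a collision on every edge. Second, the same tree count is the leading term of a cumulant in an exactly solvable model of interacting walkers. Solving that model gives the moments $n^{-3/2}B^{n-1}$. Third, since integer moments do not control the many small singular values, we bound these separately by writing $S_k$ as a Fourier coefficient of the product (1) at complex branch scales.

The rescaled limit law has an explicit log-determinant:

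$$
\frac2{\sqrt\pi}\int_0^\infty\log(1+ze^{-a})\sqrt a\,da=-\mathrm{Li}_{5/2}(-z).
$$

The same polylogarithm governs the short-time large deviations of the Kardar–Parisi–Zhang equation with droplet initial data (Le Doussal et al., 2016). That problem also reduces to one-dimensional walkers that interact when they meet. Our proof does not use this correspondence.

## 5 Adding the Orders and the Rest of the Collapse

We now compare one order with the Jacobian that contains it. Let $\gamma_E$ be Euler's constant.

**Corollary 3.** *Fix $\beta$ and either placement. Let $L\to\infty$, and let $k$ be the integer nearest $\bar k$. Then $\Delta\to\infty$ and*

$$
\frac{\operatorname{er}(S_k)}{\operatorname{er}(J)}\sim e^{\gamma_E/2}\,\Delta .
$$

For Post-Norm with ReLU, $4\times$ expansion and $\beta=1$, the dominant order is $L/3$. Its effective rank is asymptotically $3.90\,d/\sqrt L$, against $6.20\,d/L$ for $J$. **A factor of order $\sqrt{\bar k}$ is lost within the dominant order, and a second such factor is lost when the orders are added.**

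The second loss depends on how the orders are added.

**Corollary 4.** *For Post-Norm with any $\beta$ and $L$, at least half of the sign choices $\varepsilon\in\{\pm1\}^{L+1}$ satisfy*

$$
\operatorname{er}\Big(\sum_k\varepsilon_k\beta^kS_k\Big)\ge\frac c{1+\beta\sqrt L}.
$$

Every path has the same magnitude in this matrix as it has in $J$. Yet at fixed $\beta$, $\operatorname{er}(J)$ is of order $1/L$. Both corollaries are proved in Appendix C.

## 6 Related Work

Veit et al. (2016) introduced the path view of residual networks and found that short paths carry most of the gradient. Everett (2026) defines $S_k$, computes its magnitude, and relates the distribution of orders to the rank of $J$. Yan et al. (2026) show that small branch scales suppress high-order interactions between blocks. These works concern the size of each order. To our knowledge, the spectrum of a high order has not been determined before.

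The spectrum of the whole Jacobian is understood through free probability. This covers plain networks (Pennington et al., 2018), residual networks (Ling et al., 2018; Tarnowski et al., 2019), and multi-stream networks (Sengupta et al., 2026). Those analyses use the product structure of the Jacobian, whereas $S_k$ is not a product of free factors when $k<L$. Our Lemma 2 on products is a baseline, and we claim no novelty for it. It uses a formula of Haagerup and Möller (2013) and is close to a limit theorem of Sakuma and Yoshida (2013).

For a general homogeneous polynomial of degree $k$ in free, identically distributed $R$-diagonal elements, Kemp and Speicher (2007) bound the operator norm by $C\sqrt k$ times the $L^2$ norm. This gives $\operatorname{er}(S_k)\ge c/k$. De la Salle (2009) refines the norm bound in terms of the coefficients. Such inequalities control the top of the spectrum and give no upper bound on rank.

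The closest exact result concerns the limit $T$ of upper triangular Gaussian matrices. Śniady (2003) proved the conjecture of Dykema and Haagerup (2004) that $T^{*k}T^k$ has moments $n^{nk}/(nk+1)!$. By Stirling's formula, this different operator has the limiting shape (4) with $B$ of order $k^{3/2}$.

The tree count uses the correspondence of Dénes (1959) between trees and factorizations of a cycle. Summing moments of interacting walkers into a Fredholm determinant is a technique from directed polymers (Calabrese et al., 2010; Dotsenko, 2010; Borodin and Corwin, 2014). Identity (11) below is an instance of that technique. Our contribution is the reduction of the path spectrum to this model, together with the control of small singular values.

## 7 Discussion

Our results support the view that moving the gradient onto long paths costs rank, but they change the accounting. When $q=0$, the cost within an order does not depend on how well an individual branch preserves rank. It comes from collisions, and these are determined by the ordering of the blocks. In the regimes of Theorem 2, width expansion enters the leading term only when a path visits a positive fraction of the blocks.

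The remaining cost comes from interference between orders. A plot of magnitude against path order cannot show it, since the matrices in Corollary 4 all share one such plot. The path sums are computable by Everett's recurrence, so the two costs can be measured separately.

## 8 Limitations and Future Work

We study independent Gaussian weights, without attention or training. Width goes to infinity first, and we do not quantify how large $d$ must be relative to $L$. We report no experiments.

Theorem 2 has no rate of convergence, and its leading term for $q=0$ exceeds one when $k\le6$. At small orders, the exact formula in Theorem 1(a) is the useful one. For Pre-Norm at fixed $\beta$, we do not determine the effective rank beyond $k=o(\log^2L)$.

Our limits do not see isolated large singular values, so they do not determine the stable rank. Finally, we do not know an architecture whose Jacobian is the sign-changed sum in Corollary 4.

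## 9 Conclusion

In a wide residual network at initialization, and in the regimes of Section 4, the paths of order $k$ together have effective rank of order $d/\sqrt k$, with an explicit spectrum. A single such path has effective rank of order $d/k$, and so does a Jacobian of mean order $k$. The rank of an individual order thus accounts for half of the collapse exponent, and the addition of orders accounts for the other half.

## A Path Collisions: Derivations

### A.1 The wide limit

We begin with the standard Gaussian conditioning argument. Let $u$ be the unit vector along $h_{\ell-1}$, and let $z_\ell=\sqrt d\,W^{\rm up}_\ell u$. Form $\tilde W_\ell$ from $W^{\rm up}_\ell$ by resampling its action on $u$. Given the earlier blocks, $z_\ell$, $\tilde W_\ell$ and $W_\ell^{\rm down}$ are independent Gaussians with fixed laws. Hence the matrices

$$
Y_\ell=p^{-1/2}\,W^{\rm down}_\ell\operatorname{diag}(\sigma'(z_\ell))\,\tilde W_\ell
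$$

are independent, identically distributed, and invariant under left and right rotations.

For Pre-Norm, the law of large numbers gives $\|h_\ell\|^2/d\to1+\kappa\beta^2\ell$. For both placements, then, $\beta J_\ell$ equals $(r_\ell+o(1))Y_\ell$ up to a matrix of rank one. All operator norms are bounded with probability tending to one. We may therefore replace $\beta J_\ell$ by $r_\ell Y_\ell$ in every limiting spectrum, and convergence of spectra gives convergence of both rank measures.

Independent bi-invariant matrices with bounded, convergent spectra converge to $*$-free $R$-diagonal elements (Collins and Śniady, 2006; Nica and Speicher, 2006). We keep the name $Y_\ell$ for these limits. We write $\tau$ for the normalized trace and $\|A\|_a=\tau(|A|^a)^{1/a}$. Products along distinct paths are orthonormal. Multiplying the $Y_\ell$ by a complex number of modulus one preserves their joint distribution.

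Let $s_A(t)$ be the nonincreasing singular value function of $A$, set to zero for $t\ge1$. It satisfies (Fack and Kosaki, 1986)

$$
s_{A+A'}(t+t')\le s_A(t)+s_{A'}(t'),\qquad s_A(t)\le t^{-1/a}\|A\|_a .
\tag{6}
$$

Finally, let $K$ be a sum of independent Bernoulli variables with integer mean $k$ and variance $\Delta^2$. Its law is unimodal with mode $k$, and

$$
\Pr(K=k)\ge\frac c{1+\Delta},\qquad \Pr(K=k)\sim\frac1{\sqrt{2\pi}\,\Delta}\quad\text{as }\Delta\to\infty .
\tag{7}
$$

The mode and the local limit theorem are in Pitman (1997), and the lower bound follows from Chebyshev's inequality. A random path of order $k$ is a set with independent inclusion probabilities $q_\ell$, conditioned to have size $k$.

### A.2 Moments count collision trees

Put $M_n=\tau[(\hat S_k^*\hat S_k)^n]$. Take independent random paths $X^1,\dots,X^n$ of order $k$, with pair statistics $N_{ab}$ and $I^0_{ab}$. Let $N_*=\sum_{a<b}N_{ab}$.

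**Lemma 1.** *For $n\ge2$, with the sum running over spanning trees $\mathcal T$ of $\{1,\dots,n\}$,*

$$
(n-1)!\,M_n=\mathbb E\sum_{\mathcal T}\prod_{ab\in\mathcal T}\big(N_{ab}+(v-1)I^0_{ab}\big)+O\big(\mathbb E[N_*^{\,n-2}]\big).
$$

*The implied constant depends only on $n$, $\sigma$ and $m/d$. For $n=2$ there is no error term.*

*Proof.* Expand the trace over paths and apply Wick's formula to the Gaussian matrices $\tilde W_\ell$ and $W^{\rm down}_\ell$. Each of the $n$ copies of $S_k$ and of $S_k^\top$ contains $2k$ Gaussian letters, which we number from the input side.

As $d\to\infty$, only noncrossing pairings of letters with their transposes survive. Two paired letters must enclose equally many transposed and untransposed letters, so they have the same number (compare Kemp and Speicher, 2007, Lemma 3.2). A surviving pairing is thus described by permutations $\pi_1,\dots,\pi_{2k}$: letter $i$ in copy $b$ of $S_k^\top$ is paired with letter $i$ in copy $\pi_i(b)$ of $S_k$. The matrix products in the trace supply boundary values. With suitable labels, $\pi_0$ is the identity and $\pi_{2k+1}$ is a fixed $n$-cycle.

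Put $\rho_i=\pi_{i+1}\pi_i^{-1}$ for $0\le i\le2k$, and let $|\rho|$ be $n$ minus the number of cycles of $\rho$. Each cycle of each $\rho_i$ carries one free index. The term therefore has order $d^{\,n-1-\sum|\rho_i|}$, and it survives when $\sum|\rho_i|=n-1$. For odd $i$ the index is a hidden unit, and a cycle of length $j$ has weight

$$
\alpha_j=(d/m)^{j-1}\,\mathbb E[\sigma'(z)^{2j}]/p^j,\qquad\text{so that }\alpha_1=1,\quad\alpha_2=v-1.
$$

For even $i$, every cycle has weight one.

The pairing and the paths $X^a$ in the copies of $S_k$ determine the paths in the copies of $S_k^\top$. These are well defined and increasing exactly when, for all $a$ and $j$,

$$
X_j^{\rho_{2j-1}(a)}=X_j^a,\qquad X_j^a<X_{j+1}^{\rho_{2j}(a)} .
\tag{8}
$$

The factors $r_\ell$ then multiply to the product of the energies of the $X^a$. So $M_n$ is the expected total weight of the tuples $(\rho_i)$ that satisfy (8), have $\sum|\rho_i|=n-1$, and multiply to the fixed cycle. The paths are exchangeable, so allowing the product to be any $n$-cycle gives $(n-1)!\,M_n$.

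Suppose a tuple has $n-1$ nonidentity entries. They are then transpositions, and their product is an $n$-cycle exactly when they form a tree (Dénes, 1959). By (8), the transposition $(a\,b)$ is allowed at $N_{ab}$ even positions and at $I^0_{ab}$ odd positions. These tuples give the stated tree sum, except that the edges must occupy distinct positions.

It remains to bound the other tuples and the effect of this restriction. Any nonidentity $\rho_i$ satisfying (8) forces a collision at step $j=\lceil i/2\rceil$. For odd $i$ this is immediate. For even $i$, choose among the points moved by $\rho_i$ an $a$ that maximizes $X_j^a$. Then paths $a$ and $\rho_i(a)$ collide. Thus at most $2N_*$ positions are available. Both kinds of exceptional term use at most $n-2$ positions, so their total weight is $O(N_*^{n-2})$. For $n=2$ there are no such terms. ∎

### A.3 Products of blocks

**Lemma 2.** *Let $A=\prod_\ell(\sqrt{1-q_\ell}+\sqrt{q_\ell}\,Y_\ell)$ for arbitrary $q_\ell\in[0,1]$, and define $V$ by (3). Then $\operatorname{pr}(A)=1/(1+V)$ and $s_A(t)\le\sqrt{2/t}\,e^{-cVt}$. As $V\to\infty$,*

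$$
\operatorname{er}(A)\sim\frac{2e^{(3-\gamma_E)/2}}{\sqrt\pi\,V}.
$$

*Proof.* Let $\mu$ be a compactly supported law on $[0,\infty)$ with mean one. For $0<t<1-\mu\{0\}$, define $z$ and $\lambda$ by

$$
t=\int\frac{zx}{1+zx}\,d\mu(x),\qquad\lambda(t)=\frac t{(1-t)z},
$$

and set $\lambda=0$ for larger $t$. This is the reciprocal of the $S$-transform at $-t$, so it multiplies under free multiplicative convolution (Bercovici and Voiculescu, 1993).

The definition says that $\int\frac{x-\lambda}{(1-t)\lambda+tx}\,d\mu=0$. Subtracting $\lambda$ times this from $\int(x-\lambda)\,d\mu$ gives

$$
1-\lambda=t\int\frac{(x-\lambda)^2}{(1-t)\lambda+tx}\,d\mu .
$$

If $\mu$ is supported in $[0,C]$, this yields $\lambda\le1-t\operatorname{Var}(\mu)/C$. Also $t\ge z/(1+Cz)$, so $\lambda\ge1-Ct$. The same identity then gives $1-\lambda=t\operatorname{Var}(\mu)(1+O(t))$ for small $t$.

The squared singular values of factor $\ell$ have mean one and variance $2q_\ell(1-q_\ell)+vq_\ell^2$. Here we used $\tau[(Y_\ell^*Y_\ell)^2]=1+v$, which is Lemma 1 with $k=L=1$. They are bounded by $1+\|Y_\ell\|^2$. Hence, for the law $\mu$ of $A^*A$,

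$$
\lambda(t)\le e^{-cVt},\qquad\log\lambda(t)=-Vt\,(1+O(t))\quad\text{as }t\to0 .
$$

The derivative at zero shows that $\mu$ has variance $V$, which gives $\operatorname{pr}(A)$. Since $\mu[1/z,\infty)\le2t$, we have $s_A(2t)^2\le1/z\le\lambda(t)/t$, which gives the second claim.

For $0<a<1$, integrating $z^{-a}$ against $dt$ gives the formula of Haagerup and Möller (2013, Lemma 10):

$$
\int x^a\,d\mu=\frac{\sin\pi a}{\pi a}\int_0^1\Big(\frac{1-t}t\,\lambda(t)\Big)^adt\sim\frac{(aV)^{a-1}}{\Gamma(1+a)} .
$$

The asymptotic follows by dominated convergence after rescaling $t$ by $V$. The logarithm $F(a)$ of the left side is convex, so its asymptotic expansion may be differentiated. Substituting into $\log\operatorname{er}(A)=F(\tfrac12)-\tfrac12F'(\tfrac12)$ completes the proof. ∎

A single path of order $k$ is the case $q_\ell\in\{0,1\}$, with $V=vk$.

### A.4 The small singular values

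**Lemma 3.** *For both placements and all $1\le k\le L$, with $B_0=k/(1+\Delta)$,*

$$
\tau\big(|\hat S_k|^{1/2}\big)\le CB_0^{-3/4}.
$$

*Proof.* With the $q_\ell$ of Section 2, expand

$$
A(\omega)=\prod_\ell\big(\sqrt{1-q_\ell}+\omega\sqrt{q_\ell}\,Y_\ell\big)=\sum_i\omega^iA_i .
$$

The $A_i$ are orthogonal, $A_k$ is a multiple of $S_k$, and $\|A_i\|_2^2=\Pr(K=i)$.

Fix an integer $j\ge1$ and let $H=j\lceil1+\Delta\rceil$. Averaging over the $H$th roots of unity gives

$$
A_k=\frac1H\sum_{\omega^H=1}\omega^{-k}A(\omega)-\sum_{i\ne0}A_{k+iH}.
$$

By unimodality and Bernstein's inequality, the second sum has squared $L^2$ norm at most

$$
\frac2H\Pr\big(|K-k|\ge H/2\big)\le\frac{Ce^{-cj}}{1+\Delta}.
$$

Each $A(\omega)$ has the singular values of $A(1)$, and $V\ge k$ because $v\ge1$. By Lemma 2, $A(\omega)$ is an element of normalized rank at most $j/k$, plus a remainder of $L^1$ norm at most $Ck^{-1/2}e^{-cj}$. The first sum is therefore an element of rank at most $Hj/k\le2j^2/B_0$, plus a remainder with the same $L^1$ bound.

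Apply (6), allowing $t=1/B_0$ for each of the two error terms. Dividing by $\|A_k\|_2\ge c(1+\Delta)^{-1/2}$ gives

$$
s_{\hat S_k}(4j^2/B_0)\le C\sqrt{B_0}\,e^{-cj}.
$$

For $t<4/B_0$, use $s_{\hat S_k}(t)\le t^{-1/2}$ instead. Integrating the square roots of these bounds proves the lemma. ∎

### A.5 Proof of Theorem 1

Call block $\ell$ an *exit* if $\ell\in X\cup X'$ and the two paths contain equally many blocks below $\ell$. Each collision at a step $j<k$ ends at exactly one exit, so there are $N-1$ exits.

**(a)** The identity is Lemma 1 with $n=2$. Now fix $k$ and $\beta$. The $r_\ell$ are bounded and $\sum r_\ell^2\to\infty$, so $\max q_\ell\to0$. By (7), the probability that $X$ and $X'$ share a block tends to zero.

Given that they are disjoint, and given their union, all equal splits of the $2k$ blocks are equally likely. Then $N$ is the number of zeros of a simple random walk bridge of length $2k$. Its mean is

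$$
\sum_{j=0}^k\binom{2j}j\binom{2k-2j}{k-j}\Big/\binom{2k}k=4^k\Big/\binom{2k}k .
$$

**(b)** For Post-Norm, the paths are uniform $k$-subsets. The number of blocks of $X'$ below $\ell$ is hypergeometric, with variance at least $\Delta^2u_\ell(1-u_\ell)$, where $u_\ell=(\ell-1)/L$. A log-concave law on the integers has largest atom at most $C/\sqrt{1+\mathrm{Var}}$ (Bobkov et al., 2022). Counting exits and using symmetry,

$$
\mathbb E[N-1]\le\frac{2k}L\sum_{\ell=1}^L\frac C{1+\Delta\sqrt{u_\ell(1-u_\ell)}}\le CB_0 .
$$

Since $I^0\le N$ and $B_0\ge1/2$, we obtain $M_2\le CB_0$. This is the lower bound.

By (2), it also gives $\tau|\hat S_k|\ge cB_0^{-1/2}$. The last inequality in (2) and Lemma 3 now give $\operatorname{er}(S_k)\le C/B_0$. ∎

## B The Limiting Spectrum: Derivations

We first check that all three regimes satisfy

$$
\#\{\ell:|q_\ell-q|>\delta\}=o(\sqrt k)\quad\text{for every }\delta>0 .
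\tag{9}
$$

In the first, $q_\ell=k/L$. In the third, the $r_\ell$ are within a constant factor of each other, so $\max q_\ell=O(k/L)$. In the second, $q_\ell=\theta'/(\ell+\ell_0+\theta')$ for some $\theta'>0$ and a fixed $\ell_0>-1$. For large $L$, the choice $\theta'=2k/\log L$ would give $\sum q_\ell>k$. Hence $\theta'\le2k/\log L=o(\sqrt k)$, and at most $1+\theta'/\delta$ blocks have $q_\ell>\delta$.

From here on we use only (9). It implies

$$
\Delta^2\sim(1-q)k,\qquad V\sim\big(2(1-q)+vq\big)k.
\tag{10}
$$

### B.1 The three kinds of exit

Let $I^+$ count the exits that belong only to $X$, and $I^-$ those that belong only to $X'$. The exits that belong to both are counted by $I^0$. Thus $N=1+I^++I^-+I^0$.

**Lemma 4.** *Under (9), every moment of $N/\sqrt k$ is bounded, and in every $L^n$ with $n<\infty$,*

$$
N+(v-1)I^0=\frac V{\Delta^2}\,I^++o(\sqrt k).
$$

*Proof.* Condition on $X\cup X'$ and $X\cap X'$. The $2k'\le2k$ unshared blocks are split uniformly, so $I^++I^-$ is the number of excursions of a simple bridge of length $2k'$. The classical count of returns to zero gives

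$$
\Pr(I^++I^-\ge j)=2^j\binom{2k'-j}{k'}\Big/\binom{2k'}{k'}\le e^{-j(j-1)/(4k)}
$$

for $j\le k'$, and the probability is zero for larger $j$. So every moment of $(I^++I^-)/\sqrt k$ is bounded.

Next remove the conditioning on the sizes of $X$ and $X'$, and reveal the blocks in order. Given the past, and given that $\ell$ is an exit, its type is $+$, $-$ or $0$ with probabilities

$$
\frac{1-q_\ell}{2-q_\ell},\qquad\frac{1-q_\ell}{2-q_\ell},\qquad\frac{q_\ell}{2-q_\ell}.
$$

Apply Azuma's inequality along the sequence of exits. Except with probability $6ke^{-(\log k)^2/2}$, for every $j\le k$, each type count among the first $j$ exits is within $\sqrt j\log k$ of the sum of its conditional probabilities. By (7), restoring the conditioning multiplies the failure probability by $O(k)$. It remains smaller than any power of $k$. Since $N\le k+1$, the failure event is negligible in every moment.

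Off this event, (9) gives, for each $\delta>0$,

$$
(I^+,I^-,I^0)=\frac{(1-q,\;1-q,\;q)}{2-q}\,N+O\big(\delta N+\sqrt N\log k\big)+o(\sqrt k).
$$

Since $q<1$, a small $\delta$ yields $N=O(I^++I^-+\sqrt k)$, which proves the moment bound. Letting $\delta\to0$ then gives

$$
1+I^++I^-+vI^0=\Big(2+\frac{vq}{1-q}\Big)I^++o(\sqrt k).
$$

By (10), the coefficient is the limit of $V/\Delta^2$. ∎

### B.2 An exact tree identity

For $a<b$, let $I^+_{ab}$ count the exits of the pair $X^a,X^b$ that belong only to $X^a$. Let $K_1,\dots,K_n$ be independent copies of $K$.

**Lemma 5.** *For each $n\ge2$ there is a polynomial $Q_n$ of degree at most $n-2$, depending only on $n$, such that for all $L$, $k$ and $r_\ell$,*

$$
\mathbb E\Big[\sum_{\mathcal T}\prod_{ab\in\mathcal T}I^+_{ab}+Q_n\big((I^+_{ab})_{a<b}\big)\Big]=\frac{(n-1)!}n\cdot\frac{\Pr(K_1+\dots+K_n=nk)}{\Pr(K=k)^n}.
$$

*Proof.* **Step 1: a solvable interaction.** Fix $0<t<1$. For integers $\lambda_1\ge\dots\ge\lambda_n\ge0$, define the Hall–Littlewood polynomial

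$$
R_\lambda(z)=\sum_{w\in\mathfrak S_n}w\Big(z_1^{\lambda_1}\cdots z_n^{\lambda_n}\prod_{i<j}\frac{z_i-tz_j}{z_i-z_j}\Big).
$$

We use three facts from Macdonald (1995, Sections III.1–3 and VI.9).

- $R_0$ is a nonzero constant, and $R_{(k,\dots,k)}=(z_1\cdots z_n)^kR_0$.
- The $R_\lambda$ are orthogonal on the unit torus for the weight $W(z)=\prod_{i\ne j}\frac{1-z_i/z_j}{1-tz_i/z_j}$.
- If $\mu$ has $n_j$ parts equal to $j$, then the Pieri rule III.(3.2), in this normalization, reads
$$
\prod_i(1+xz_i)\,R_\mu=\sum_{(a_j)}x^{\sum_ja_j}\prod_{j\ge0}\binom{n_j}{a_j}_{\!t}\,R_\lambda ,
$$
where $\lambda$ is obtained by raising $a_j$ of the parts equal to $j$ by one.

Now weight $n$ paths by their energies times $t^{\sum_{a<b}I^+_{ab}}$. Suppose that $n_j$ of them have visited exactly $j$ blocks before block $\ell$. A pair $a<b$ among these contributes a factor $t$ when $a$ takes the branch and $b$ skips it. Summing over the choices of $a_j$ paths that take the branch gives the Gaussian binomial $\binom{n_j}{a_j}_t$. So one block acts on the multiset of visit counts by the Pieri rule with $x=r_\ell^2$.

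The total weight of $n$ paths of order $k$ is therefore the coefficient of $R_{(k,\dots,k)}$ in $R_0\prod_{i,\ell}(1+r_\ell^2z_i)$. Put

$$
\phi(z)=\frac{z^{-k}\prod_\ell(1+r_\ell^2z)}{[z^k]\prod_\ell(1+r_\ell^2z)} .
$$

Extracting the coefficient by orthogonality gives

$$
\mathbb E\,t^{\sum I^+_{ab}}=\int W\prod_i\phi(z_i)\Big/\int W .
$$

**Step 2: a determinant.** By Cauchy's determinant formula, $W$ is a constant multiple of $\det[(1-tz_i/z_j)^{-1}]$. Let $\mathcal K_\phi$ be the operator with kernel $\phi(z)/(1-tz/z')$ on the unit circle with its uniform probability measure. The last ratio is then the $n$th Fredholm coefficient of $\mathcal K_\phi$ divided by that of $\mathcal K_1$.

The nonzero eigenvalues of $\mathcal K_1$ are $1,t,t^2,\dots$, so its $n$th coefficient is $\prod_{i=1}^nt^{i-1}/(1-t^i)$. Writing $t=e^{-\epsilon}$ and $g(y)=\log\frac y{e^y-1}$, we obtain

$$
\det\big(1+(1-t)u\mathcal K_\phi\big)=\sum_{n\ge0}\frac{u^n}{n!}\,c_n\,\mathbb E\,t^{\sum I^+_{ab}},\qquad\log c_n=\sum_{i=1}^n\big(g(i\epsilon)-g(\epsilon)\big).
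\tag{11}
$$

**Step 3: weak interaction.** Take the logarithm of (11), extract the coefficient of $u^n/n!$, and let $\epsilon\to0$ with everything else fixed.

On the left, the coefficient is $(-1)^{n-1}(n-1)!\,(1-t)^n\operatorname{tr}\mathcal K_\phi^n$. The Laurent coefficients $\phi_i$ of $\phi$ have finite support, so

$$
\operatorname{tr}\mathcal K_\phi^n=\sum_{i_1,\dots,i_n\ge0}t^{i_1+\dots+i_n}\,\phi_{i_1-i_2}\cdots\phi_{i_n-i_1}\sim\frac{[z^0]\phi^n}{n\epsilon}.
$$

Rescaling $z$ by $\theta$ shows that $[z^0]\phi^n$ is the ratio of probabilities in the lemma. When $k=L$, both equal one.

On the right, Newton's difference formula gives $\log c_n=\sum_{j\ge2}\binom njb_j$, where $b_j=g^{(j-1)}(0)\,\epsilon^{j-1}+O(\epsilon^j)$. Hence

$$
c_n\,t^{\sum I^+_{ab}}=\prod_{U\subseteq\{1,\dots,n\},\,|U|\ge2}(1+\psi_U).
$$

For pairs, $\psi_{\{a,b\}}=e^{b_2}t^{I^+_{ab}}-1=-\epsilon(I^+_{ab}+\tfrac12)+O(\epsilon^2)$. For larger sets, $\psi_U=e^{b_{|U|}}-1$ is deterministic and is $O(\epsilon^{|U|-1})$.

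Expand the product as a sum over hypergraphs. By independence, expectations factor over connected components, so the logarithm retains only the connected hypergraphs. These satisfy $\sum_U(|U|-1)\ge n-1$. At order $\epsilon^{n-1}$, the spanning trees contribute

$$
(-\epsilon)^{n-1}\,\mathbb E\sum_{\mathcal T}\prod_{ab\in\mathcal T}\big(I^+_{ab}+\tfrac12\big).
$$

Every other contribution of this order contains a set with $|U|\ge3$, and so has degree at most $n-3$ in the $I^+_{ab}$. Dividing both sides by $(-\epsilon)^{n-1}$ proves the lemma. ∎

### B.3 Proof of Theorem 2

Fix $n\ge2$. By Lemma 4, the error in Lemma 1 and the term $\mathbb E\,Q_n$ in Lemma 5 are both $O(k^{(n-2)/2})$. By Lemma 4 and Hölder's inequality, we may replace each edge weight in Lemma 1 by $(V/\Delta^2)I^+_{ab}$, at a cost of $o(k^{(n-1)/2})$. Applying Lemma 5, and then (7) to both $K$ and $K_1+\dots+K_n$, gives

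$$
M_n\sim\Big(\frac V{\Delta^2}\Big)^{n-1}\frac1n\cdot\frac{(2\pi\Delta^2)^{n/2}}{(2\pi n\Delta^2)^{1/2}}=n^{-3/2}B^{n-1}.
$$

Let $\nu_k$ be $B$ times the law of $\hat S_k^*\hat S_k/B$. Then $\int x^n\,d\nu_k\to n^{-3/2}$ for every integer $n\ge1$. So the probability measures $x\,d\nu_k$ converge in moments to the law of $e^{-G}$, where $G$ has the Gamma$(3/2)$ distribution. This law has compact support, so the convergence is also weak.

Dividing by $x$, we find that $\nu_k$ converges away from zero to the image $\nu$ of $\frac2{\sqrt\pi}\sqrt a\,da$ under $a\mapsto e^{-a}$. This proves (4).

By (10), $B$ and $B_0$ are of the same order. Lemma 3 therefore bounds $\int x^{1/4}\,d\nu_k$. Together with $\int x\,d\nu_k=1$, this controls the integrals of $\sqrt x$ and $\sqrt x\log x$ near zero and infinity, so both converge. Since $\int x^a\,d\nu=a^{-3/2}$ for all $a>0$, their limits are $2^{3/2}$ and $-3\cdot2^{3/2}$. Hence

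$$
\operatorname{er}(S_k)=\frac1B\Big(\int\sqrt x\,d\nu_k\Big)\exp\left(-\frac{\int\sqrt x\log x\,d\nu_k}{2\int\sqrt x\,d\nu_k}\right)\sim\frac{(2e)^{3/2}}B .
$$

Substituting the definition of $B$ and (10) gives (5). ∎

## C Adding the Orders: Derivations

**Proof of Corollary 3.** For Post-Norm, $k/L\to p\beta^2/(1+p\beta^2)<1$. For Pre-Norm, $k\sim(p/\kappa)\log L$. Theorem 2 applies in both cases, and $\Delta\to\infty$.

Up to a scalar, $J$ is the product in Lemma 2 with parameters $q_\ell^J=r_\ell^2/(1+r_\ell^2)$. All the $q_\ell$ increase with $\theta$, so $\sum_\ell|q_\ell-q^J_\ell|=|k-\bar k|\le1$. The two values of $V$ therefore differ by $O(1)$. Dividing (5) by the asymptotic in Lemma 2 gives the result. ∎

**Proof of Corollary 4.** Let $A_k=\beta^kS_k/\|J\|_2$. Then $\|A_k\|_2^2=\Pr(K=k)$, where now $K$ is binomial with $L$ trials and odds $p\beta^2$. Let $Z=\sum_k\varepsilon_kA_k$ with independent uniform signs, so that $\|Z\|_2=1$.

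Expand the fourth moment, average over the signs, and apply the Hölder and Jensen inequalities:

$$
\mathbb E_\varepsilon\|Z\|_4^4\le3\Big(\sum_k\|A_k\|_4^2\Big)^2\le3\,\mathbb E\big[1/\operatorname{pr}(S_K)\big].
$$

For $k\ge1$, Theorem 1(b) gives $1/\operatorname{pr}(S_k)\le C\sqrt{kL/(L-k+1)}$, and $\operatorname{pr}(S_0)=1$. The binomial probabilities satisfy

$$
\frac k{L-k+1}\Pr(K=k)=p\beta^2\,\Pr(K=k-1),
$$

so $\mathbb E[K/(L-K+1)]\le p\beta^2$. By Jensen's inequality, $\mathbb E_\varepsilon\|Z\|_4^4\le C(1+\beta\sqrt L)$. Markov's inequality and the bound $\operatorname{er}(Z)\ge\|Z\|_4^{-4}$ from (2) complete the proof. ∎
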